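# The oracle complexity of nonconvex nonsmooth empirical risk minimization with linear predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many loss evaluations are needed to find an $\epsilon$-stationary point of $\frac1n\sum_i\phi_i(a_i^Tw)+R(w)$. The data $a_i$ and the convex regularizer $R$ are known, the losses are $L$-smooth and nonconvex, and the initial gap is $\Delta$. When $L\Delta/\epsilon^2$ is polynomially bounded in $n$, the answer is
$$n+\min\Big\{\frac{\sqrt n\,L\Delta}{\epsilon^2},\ \frac{n\sqrt{L\Delta}}{\epsilon}\Big\}$$
up to a factor $n^{o(1)}$. Thus, for $\epsilon^2\ge L\Delta/n$, no variable metric improves polynomially on recursive variance reduction, even if it is computed from all the data. At higher accuracy the complexity grows only as $1/\epsilon$, in every dimension, and falls below the lower bound for general finite sums. We also obtain the optimal exponents for every order of smoothness of the losses. The lower bounds hold for all randomized algorithms.

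2020 *Mathematics Subject Classification.* Primary: 90C26; Secondary: 90C60, 90C06.

*Key words and phrases.* Nonconvex nonsmooth optimization, linear predictor, variable metric, variance reduction, oracle complexity.

## 1. Introduction

Regularized empirical risk minimization with a linear predictor is the problem
$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^n\phi_i(a_i^Tw).\tag{1}$$
The data satisfy $\|a_i\|\le1$, the losses $\phi_i:\mathbb R\to\mathbb R$ have $L$-Lipschitz derivatives, and $R$ is convex. Given $w_0$ with $P(w_0)-\inf P\le\Delta$, we seek an *$\epsilon$-stationary point*, that is, a point with
$$\|\mathcal G(w)\|\le\epsilon,\qquad \mathcal G(w)=L\big(w-\mathrm{prox}_{R/L}(w-\nabla F(w)/L)\big).$$
A call to the stochastic first-order oracle (SFO) returns $\phi_i(t)$ and $\phi_i'(t)$ for a chosen pair $(i,t)$. This amounts to evaluating one component and its gradient.

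For general finite sums, proximal gradient descent needs $\mathcal O(n\epsilon^{-2})$ calls. Prox-SVRG [15] needs $\mathcal O(n+n^{2/3}\epsilon^{-2})$, and recursive or nested estimators [8, 14, 18] need about $n+\sqrt n\,\epsilon^{-2}$. The exponent of $\epsilon$ is optimal [5]. Peng, Tang and Jia [13] recently proved the full lower bound $\Omega(n+\sqrt nL\Delta\epsilon^{-2})$ for individually smooth components and randomized algorithms. For $R=0$ and Lipschitz Hessians, one can achieve $\tilde{\mathcal O}(n\epsilon^{-3/2}+n^{3/4}\epsilon^{-7/4})$ with Hessian-vector products [2] and $\tilde{\mathcal O}(n+n^{4/5}\epsilon^{-3/2})$ with component Hessians [19]. Higher-order lower bounds are given in [7].

Variable metric methods try to do better by adapting to the geometry of the problem. Yu, Liu, Dai and Sun [17] equipped Prox-SVRG with a diagonal Barzilai-Borwein (BB) metric [3]. Their method, VM-SVRG, performs well on logistic regression and on a nonconvex support vector machine, both of the form (1). Its proved complexity, however, equals that of Prox-SVRG. This raises the question of how much any metric, or any other use of the data, can save on (1). The known lower bounds do not answer it. They hide many directions in each component, whereas a component of (1) has one direction and that direction is known.

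We answer this question for every order of smoothness. Suppose that $\phi_i^{(q)}$ is $L_q$-Lipschitz for $q=1,\dots,p$, with $L_1=L$, and put
$$\tau_q=\frac{\Delta L_q^{1/q}}{n^{1/(2q)}\epsilon^{(q+1)/q}},\qquad 
\tau_q'=\frac{\Delta^{q/(q+1)}L_q^{1/(q+1)}}{\epsilon},\qquad 
\tau=\min_{1\le q\le p}\min\{\tau_q,\tau_q'\}.\tag{2}$$
We prove that the SFO complexity of (1) is $n(1+\tau)$, up to a logarithm and an arbitrarily small power of $1+\tau$, whenever $\tau$ is polynomially bounded in $n$. The case $p=1$ is the formula in the abstract.

The main contribution is the lower bound. It holds even if the data and $R$ are given in advance and all computation is free. Two methods provide the upper bounds. PS-VR attains $n\tau_q$ with polynomially many arithmetic operations and proximal steps, and for $q=2$ it uses a diagonal BB matrix in the space of predictions. PS-GS attains $n\tau_q'$. It minimizes nonconvex models globally, so its guarantee concerns oracle calls only.

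Section 2 describes the two methods and Section 3 analyzes them. Section 4 proves the lower bound and compares the complexities. Section 5 concludes and states what remains open.

## 2. The PS-VR and PS-GS methods

Both methods interpolate the losses in the prediction space (PS), where each component is univariate. Fix $q\in\{1,\dots,p\}$.

The variance reduced method PS-VR has a radius $h>0$ as its parameter. Set
$$\bar\ell=\lceil\tfrac12\log_2n\rceil,\quad h_\ell=2^{-\ell}h,\quad b_\ell=\lceil 2^{-3\ell/2}n\rceil,\quad \nu=\lceil4Lh_{\bar\ell}/\epsilon\rceil,\quad\delta=h_{\bar\ell}/\nu .$$
The method keeps reference points $\tilde w^0,\dots,\tilde w^{\bar\ell}$. Let $\pi_i^\ell$ be the polynomial of degree less than $q$ that interpolates $\phi_i'$ at the points $a_i^T\tilde w^\ell+kh_\ell/q$, $k=0,\dots,q-1$. With mini-batches $S_\ell$, the gradient estimator is
$$v_t=\frac1n\sum_{i=1}^n\pi_i^0(a_i^Tw_t)\,a_i+\sum_{\ell=1}^{\bar\ell}\frac1{b_\ell}\sum_{i\in S_\ell}(\pi_i^\ell-\pi_i^{\ell-1})(a_i^Tw_t)\,a_i.\tag{3}$$

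**Algorithm 1** PS-VR$(w_0,q,h)$

Set $T=\lceil32\Delta/(\epsilon\delta)\rceil$. For $t=0,\dots,T-1$:

1. For every $\ell$ such that $2^{\bar\ell-\ell}\nu$ divides $t$, set $\tilde w^\ell=w_t$. If $\ell\ge1$, also draw a new multiset $S_\ell$ of $b_\ell$ independent uniform indices.
2. Compute $v_t$ by (3) and $\bar w_t=\mathrm{prox}_{R/L}(w_t-v_t/L)$.
3. Set $w_{t+1}=w_t+\min\{1,\delta/\|\bar w_t-w_t\|\}(\bar w_t-w_t)$.

**Output:** a uniformly random element $w_a$ of $w_0,\dots,w_{T-1}$.

For $q=2$, the first term of (3) is affine in $w_t$, with matrix $\frac1n\sum_i\chi_ia_ia_i^T$, where $\chi_i$ is a scalar secant quotient of $\phi_i'$. Componentwise secant models go back to Griewank and Toint [9]. The nested reference points follow [18], and the bounded steps follow [8].

The global surrogate method PS-GS is deterministic and uses function values. Put
$$\Delta_k=16^{-k}\Delta,\qquad\epsilon_k=(1-2^{-k})\epsilon/4,\qquad r_k=2^{k+3}\Delta_k/\epsilon.$$

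**Algorithm 2** PS-GS$(w_0,q)$

Set $K=\lceil\log_{16}(4L\Delta/\epsilon^2)\rceil$. For $k=0,\dots,K-1$:

1. For each $i$, cover $[a_i^Tw_k-r_k,\,a_i^Tw_k+r_k]$ by consecutive intervals of length $(\Delta_{k+1}/L_q)^{1/(q+1)}$.
2. On each interval, interpolate $\phi_i$ at $q+1$ equally spaced points, including the endpoints. Call the resulting continuous function $\hat\phi_i$.
3. Let $w_{k+1}$ minimize $\frac1n\sum_i\hat\phi_i(a_i^Tw)+R(w)+\epsilon_{k+1}\|w-w_k\|$ over $\|w-w_k\|\le r_k$.

**Output:** $w_K$.

This scheme combines Ekeland's variational principle [6] with the idea of trapping a stationary point in shrinking regions. Trapping was used in fixed dimension in [16, 4, 10]. For (1), its oracle cost does not depend on $d$.

## 3. Convergence analysis

Throughout, $L\Delta>2\epsilon^2$ and the following assumptions hold. Constants in $\mathcal O(\cdot)$ depend only on $p$.

**Assumption 1.** *The function $R$ is proper, closed and convex, and $P(w_0)-\inf P\le\Delta$.*

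**Assumption 2.** *For every $i$, $\|a_i\|\le1$ and $\phi_i^{(q)}$ is $L_q$-Lipschitz for $q=1,\dots,p$, where $L_1=L$.*

We use the standard interpolation estimate. If $f^{(k-1)}$ is $\Lambda$-Lipschitz and $\pi$ has degree less than $k$ and interpolates $f$ at distinct points $t_1,\dots,t_k$, then
$$|f(t)-\pi(t)|\le\frac{\Lambda}{k!}\prod_{j=1}^k|t-t_j|.\tag{4}$$

**Lemma 3.1.** *Let $w\in\operatorname{dom}R$, $\bar w=\mathrm{prox}_{R/L}(w-v/L)$ and $w'=w+\theta(\bar w-w)$, where $0\le\theta\le1$. Then*
$$P(w')\le P(w)-\frac{\theta L}2\|\bar w-w\|^2+\|v-\nabla F(w)\|\,\|w'-w\|.$$

*Proof.* Since $L(w-\bar w)-v\in\partial R(\bar w)$, we have
$$v^T(\bar w-w)+R(\bar w)-R(w)\le-L\|\bar w-w\|^2.$$
Multiply by $\theta$, and use the convexity of $R$, the $L$-smoothness of $F$ and $\theta^2\le\theta$. □

### 3.1. Convergence of PS-VR

The iterate $w_t$ depends on the mini-batches in (3), so the estimator must be controlled uniformly on a ball.

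**Lemma 3.2.** *There is a constant $C_q$ such that $\mathbb E\|v_t-\nabla F(w_t)\|\le C_qL_qh^q/\sqrt n$ for all $t$.*

*Proof.* Every step has length at most $\delta$. Hence $\|w_t-\tilde w^\ell\|\le h_\ell$, and $\|\tilde w^\ell-\tilde w^{\ell-1}\|\le h_\ell$ for $\ell\ge1$. By (4),
$$|\phi_i'(z)-\pi_i^\ell(z)|\le2L_qh_\ell^q\qquad\text{if }|z-a_i^T\tilde w^\ell|\le h_\ell.\tag{5}$$
If every mini-batch average in (3) is replaced by the full average, the sum telescopes to $\frac1n\sum_i\pi_i^{\bar\ell}(a_i^Tw_t)a_i$. By (5), this vector is within $2L_qh^q/\sqrt n$ of $\nabla F(w_t)$.

Fix $\ell\ge1$ and condition on the history before the current $S_\ell$ is drawn. This determines the polynomials
$$(\pi_i^\ell-\pi_i^{\ell-1})(a_i^T\tilde w^\ell+h_\ell z)=\sum_{k<q}c_{ik}z^k .$$
By (5), they are bounded by $2^{q+2}L_qh_\ell^q$ on $[-1,1]$. Therefore $|c_{ik}|=\mathcal O(L_qh_\ell^q)$.

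Write $w_t=\tilde w^\ell+h_\ell\xi$ with $\|\xi\|\le1$. The $i$-th summand at level $\ell$ is the sum over $k<q$ of the tensors $X_{ik}=c_{ik}a_i^{\otimes(k+1)}$, each contracted with $k$ copies of $\xi$. Whatever $\xi$ is, the sampling error at this level is at most
$$\sum_{k<q}\Big\|\frac1{b_\ell}\sum_{i\in S_\ell}X_{ik}-\frac1n\sum_{i=1}^nX_{ik}\Big\|_F .$$
Since $\|X_{ik}\|_F\le|c_{ik}|$, the expectation of this quantity is
$$\mathcal O\big(L_qh_\ell^q/\sqrt{b_\ell}\big)=\mathcal O\big(2^{-\ell/4}L_qh^q/\sqrt n\big).$$
Summing over $\ell$ proves the lemma. □

**Theorem 3.3.** *Let $h=(\sqrt n\,\epsilon/(16C_qL_q))^{1/q}$. Then PS-VR returns an $\epsilon$-stationary point with probability at least $2/3$. It makes $\mathcal O(n+n\tau_q)$ SFO calls and uses no function values. If $q$ minimizes $\tau_q$, it takes $\mathcal O(L\Delta/\epsilon^2)$ proximal steps.*

*Proof.* Put $D_t=\|\bar w_t-w_t\|$ and $e_t=\|v_t-\nabla F(w_t)\|$. Lemma 3.1 and the inequality $\min\{D_t^2,\delta D_t\}\ge\delta D_t-\delta^2/4$ give
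$$LD_t\le\frac2\delta\big(P(w_t)-P(w_{t+1})\big)+\frac{L\delta}4+2e_t .$$
The proximal map is nonexpansive, so $\|\mathcal G(w_t)\|\le LD_t+e_t$. Averaging over $t$, and using $\delta\le\epsilon/(4L)$ and Lemma 3.2, we obtain
$$\mathbb E\|\mathcal G(w_a)\|\le\frac{2\Delta}{\delta T}+\frac\epsilon{16}+\frac{3\epsilon}{16}\le\frac{5\epsilon}{16}.$$
Markov's inequality gives the probability bound.

Between two updates of $\tilde w^0$, the method makes at most $qn+2q\sum_{\ell=1}^{\bar\ell}2^\ell b_\ell=\mathcal O(n)$ calls. There are $\lceil T\delta/h\rceil=\mathcal O(1+\tau_q)$ such periods. Finally, $1/\delta\le4L/\epsilon+2\sqrt n/h$, so $T=\mathcal O(L\Delta/\epsilon^2+\sqrt n\,\tau_q)$. The last claim follows from $\sqrt n\,\tau_1=L\Delta/\epsilon^2$. □

### 3.2. Convergence of PS-GS

**Lemma 3.4.** *The iterates of PS-GS satisfy*
$$P(w_k)\le P(w)+\epsilon_k\|w-w_k\|+\Delta_k\qquad\text{for all }w\in\mathbb R^d.\tag{6}$$

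*Proof.* For $k=0$ this is Assumption 1. Assume (6) and let $\Phi(w)=P(w)+\epsilon_{k+1}\|w-w_k\|$. If $\|w-w_k\|>r_k$, then
$$\Phi(w)\ge P(w_k)-\Delta_k+(\epsilon_{k+1}-\epsilon_k)r_k=\Phi(w_k).$$
Thus $\inf\Phi$ equals the infimum over the ball in Step 3. On that ball, (4) shows that the model differs from $\Phi$ by at most $\Delta_{k+1}/2$. Hence $\Phi(w_{k+1})\le\Phi(w)+\Delta_{k+1}$ for all $w$. The triangle inequality gives (6) for $k+1$. □

**Theorem 3.5.** *PS-GS returns an $\epsilon$-stationary point after $\mathcal O(n\tau_q'+n\log(L\Delta/\epsilon^2))$ SFO calls. For $q=1$ this is $\mathcal O(n\sqrt{L\Delta}/\epsilon)$.*

*Proof.* Let $G=\|\mathcal G(w_K)\|$ and apply (6) at $w=w_K-\mathcal G(w_K)/L$. Together with Lemma 3.1, this gives
$$\frac{G^2}{2L}\le\frac{\epsilon G}{4L}+\frac{\epsilon^2}{4L},$$
so $G\le\epsilon$. In stage $k$, the number of intervals per component is at most
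$$1+2r_k(L_q/\Delta_{k+1})^{1/(q+1)}\le1+64\cdot2^{-k}\tau_q'.$$
Summing over $k$ gives the bound. □

## 4. Lower bound

The usual lower bounds use a long chain of hidden directions, all of which can be read off from a stationary point. This is not available for (1), where $n$ scalar answers certify stationarity. Each component must therefore be reused at many different arguments.

We hide messages along the graphs of the losses. The location of each message is determined jointly by several messages of lower level. The regularizer makes descent collect those messages, move to the location they specify, and then release them.

Storing a certificate at an address that is costly to compute is the cheat sheet idea of [1]. Reusing a few registers along a long descent path is related to the pebbling argument in [11]. Messages are concealed by the coset coding of [12].

### 4.1. A search problem

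Fix integers $m\ge2$ and $D\ge1$, and put $W=m^D$. A *node* of level $j\in\{0,\dots,D\}$ is an interval
$$I=\{km^j,\dots,(k+1)m^j-1\}\subseteq\{0,\dots,W-1\}.$$
The nodes form an $m$-ary tree with root $O$ at level $D$. Children are numbered $0,\dots,m-1$ from the left.

There are $M=mD+1$ *registers*: the pairs $(j,a)$ with $0\le j<D$ and $0\le a<m$, and the pair $(D,0)$. The first entry is the level of the register. The node $I$ above belongs to the register $r(I)=(j,k\bmod m)$. Each register has a *tape* with cells $0,\dots,W-1$.

For every node $J\ne O$, draw $\beta_J$ independently and uniformly from $\{0,\dots,m|J|-1\}$, and put $\beta_O=0$. The *address* of $I$ is
$$\alpha_I=\min I+\Big(\sum_{J\text{ child of }I}\beta_J\ \bmod|I|\Big).\tag{7}$$
Cell $\alpha_I$ of tape $r(I)$ holds the message $(I,\beta_I)$. All other cells hold the message "blank". Nodes with the same register are disjoint, so there are no conflicts.

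**Lemma 4.1.** *An algorithm that reads at most $Q$ cells reads the message of the root with probability at most $Q(1+\ln W)/W$.*

*Proof.* We may assume that the algorithm is deterministic and never repeats a read. Call a node *found* once its message has been read. A read that finds $I$ earns $|I|$ if $I$ is a leaf or if some child of $I$ has not yet been found. All other reads earn zero.

By induction on the level, once $I$ is found, the earnings in its subtree total at least $|I|$. Finding the root therefore requires earnings of at least $W$.

Consider a history in which neither $I$ nor some child $J$ of $I$ has been found. Condition also on all the variables $\beta$ except $\beta_J$. Changing $\beta_J$ changes only the unread message of $J$ and the address $\alpha_I$, and $\beta_J\mapsto\alpha_I$ is a bijection onto $I$. Hence $\alpha_I$ is uniform over the unread cells of $I$ on tape $r(I)$.

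It follows that the $(k+1)$-th read among the cells of $I$ on that tape has conditional expected earnings at most $|I|/(|I|-k)$. This also holds for leaves. These numbers increase with $k$, and their average over $0\le k<|I|$ is at most $1+\ln W$. The expected total earnings are thus at most $Q(1+\ln W)$. Markov's inequality completes the proof. □

The next lemma makes a cell expensive to read.

**Lemma 4.2.** *For all sufficiently large $N$, there are $2^{\lfloor N/50\rfloor}$ disjoint sets of words in $\{-1,1\}^N$ with the following properties.*

(i) *Any two distinct words $\omega,\omega'$ in their union satisfy $|\omega^T\omega'|\le N/4$.*

(ii) *For a uniformly random word of any one set, any $\lfloor N/1000\rfloor$ coordinates are independent and uniform.*

*Proof.* Let $k=\lfloor N/50\rfloor$, and let $E,E'$ be independent uniform $k\times N$ matrices over $\mathbb F_2$. The set indexed by $y'\in\mathbb F_2^k$ consists of the words $(-1)^{yE+y'E'}$ with $y\in\mathbb F_2^k$.

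By Hoeffding's inequality, the words of distinct pairs $(y,y')$ satisfy the inequality in (i), except with probability $2^{2k+1}e^{-N/32}$. In particular, they are distinct.

Property (ii) holds unless some nonempty set of at most $N/1000$ columns of $E$ sums to zero. By the entropy bound, there are at most $2^{0.012N}$ such sets, so this has probability at most $2^{0.012N-k}$. Both probabilities tend to zero. □

There are at most $W^4$ messages, counting blank and all pairs $(I,\beta)$ with $0\le\beta<W$. Assume that $2^{\lfloor N/50\rfloor}\ge W^4$, and assign one set from Lemma 4.2 to each message. For every register $r$ and cell $c$, draw a word $\sigma_{r,c}$ independently and uniformly from the set assigned to the message in that cell.

### 4.2. The hard instances

Choose $g>0$ and put $\rho_j=400gMm(100m)^j$. We require
$$g\le\frac1{20\sqrt N},\qquad\rho_D\le\frac1{100}.\tag{8}$$
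Write $\rho_r=\rho_j$ for a register $r$ of level $j$. The variables are a position $x_r\in\mathbb R$ and a vector $u_r\in\mathbb R^N$ for each register.

**The smooth part.** Fix an even function $\zeta\in C^\infty(\mathbb R)$ with $\int\zeta=0$ and $|\zeta'|\le3$, such that
$$\zeta(t)=1-t^2\ \ (|t|\le1),\qquad -1\le\zeta(t)\le0\ \ (|t|\ge1),\qquad\zeta(t)=0\ \ (|t|\ge4).$$
Its primitive $B(t)=\int_{-\infty}^t\zeta$ is supported in $[-4,4]$. Define
$$\psi_{r,i}(t)=\sum_{c=0}^{W-1}\sigma_{r,c,i}\,B(t-10c),$$
$$H(x,u)=-\frac1{2N}\sum_r\sum_{i=1}^N\big[\psi_{r,i}(x_r+u_{r,i})-\psi_{r,i}(x_r-u_{r,i})\big].\tag{9}$$
This is a sum of $2MN$ univariate functions of fixed linear forms.

**The regularizer.** Let $\mathcal V$ consist of the zero vector and all words of all nonblank messages. A word $\omega\ne0$ determines its message $(I(\omega),\beta(\omega))$, and we put $\beta(0)=0$. A *state* is a tuple $s=(s_r)\in\mathcal V^M$. Register $r$ is *empty* in $s$ if $s_r=0$. Each state determines the following objects.

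- A path $I_D(s),\dots,I_0(s)$ with $I_D(s)=O$. The node $I_j(s)$ is the first child of $I_{j+1}(s)$ whose register is empty, or the last child if there is none.
- An assigned node $J_r(s)$ for each register. For $r=(j,a)$ with $j<D$, it is child $a$ of $I_{j+1}(s)$. For $r=(D,0)$, it is $O$. It depends only on registers of level higher than that of $r$.
- A target cell for each register $r$ of level $j$,
$$t_r(s)=\min J_r(s)+\Big(\sum_{a=0}^{m-1}\beta(s_{(j-1,a)})\ \bmod m^j\Big),$$
where the second term is zero for $j=0$.
- Prices $\theta_r(\omega,s)$ for $\omega\ne0$, equal to $1/2$ if $I(\omega)=J_r(s)$ and to $2$ otherwise.

Let $\lambda=(\lambda_r)$, where each $\lambda_r$ is a probability vector on $\mathcal V$. Define
$$\Gamma_s(x,\lambda)=\sum_r\Big[g\,|x_r-10t_r(s)|+\rho_r\sum_{\omega\ne0}\theta_r(\omega,s)\lambda_r(\omega)\Big],$$
$$\Gamma(x,\lambda)=\max_s\Big\{\Gamma_s(x,\lambda)+\frac1{10}\sum_r\rho_r\lambda_r(s_r)\Big\},\tag{10}$$
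$$R_0(x,u)=\min\Big\{\Gamma(x,\lambda):\ u_r=\rho_r\sum_{\omega}\lambda_r(\omega)\,\omega\ \text{ for all }r\Big\},\tag{11}$$
with $\min\emptyset=+\infty$. The function $\Gamma$ is convex, polyhedral and nonnegative. Hence $R_0$ is proper, closed and convex. It does not depend on the random messages or words in the cells.

Call a state *active* at $(x,\lambda)$ if it attains the maximum in (10).

**Lemma 4.3.** (i) *If $\lambda_r(\omega)>3/4$, then every active state has $s_r=\omega$.*

(ii) *We have $(H+R_0)(0)-\inf(H+R_0)\le2\rho_D$.*

*Proof.* The definition of $\rho_j$ gives
$$10gMm^{j+1}\le\rho_j/40,\qquad m\sum_{l<j}\rho_l\le\rho_j/99.\tag{12}$$

(i) Let $s$ and $s'$ differ only in a register of level $j$. If $j=D$, then $\Gamma_s=\Gamma_{s'}$. Otherwise $I_{j+1}(s)=I_{j+1}(s')$, and this node contains all targets of level at most $j$. Targets of level $j+1$ stay in their unchanged assigned nodes, and higher targets do not move. Thus each target moves by at most $m^{j+1}$. Prices change only below level $j$. By (12),
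$$|\Gamma_s-\Gamma_{s'}|\le10gMm^{j+1}+\tfrac32m\sum_{l<j}\rho_l\le\rho_j/20 .$$
If $s_r\ne\omega$, replacing $s_r$ by $\omega$ raises the second term in (10) by more than $\rho_r/20$. Hence $s$ is not active.

(ii) We have $H(0)=0$. Taking every $\lambda_r$ to be the point mass at $0$ gives $R_0(0)\le10gMW+\frac1{10}\sum_r\rho_r$. On $\operatorname{dom}R_0$ we have $R_0\ge0$ and $|H|\le\sum_r\rho_r$. The claim follows from (12). □

The following lemma is the central step.

**Lemma 4.4.** *Assume (8). If $\nabla H(x,u)+\partial R_0(x,u)$ contains a vector $\xi$ with $\|\xi\|<g$, then $|x_{(D,0)}-10\alpha_O|\le1$.*

*Proof.* Let $\lambda$ attain the minimum in (11). A feasible direction $(\dot x,\dot\lambda)$ induces a direction $\dot u$ through the constraint in (11). Along it, $R_0\le\Gamma$, with equality at the starting point. The subgradient inequality therefore gives
$$(H+\Gamma)'\ge-\|\xi\|\,\|(\dot x,\dot u)\|\tag{13}$$
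for the one-sided derivative. The derivative of $\Gamma$ is the largest derivative among the active terms of (10).

*Step 1: a register can put mass only on zero and on the word at its position.* Fix $r$ and write $\rho=\rho_r$. Let $c$ be a cell minimizing $|x_r-10c|$, and put $z=x_r-10c$ and $\sigma=\sigma_{r,c}$. Since $\|u_r\|_\infty\le1/100$, no other cell of this tape contributes to $H$ nearby.

Moving mass of $\lambda_r$ from $0$ to $\omega$ at unit rate changes $H$ at rate $-\rho\mu(\omega)$, where
$$\mu(\omega)=\frac1{2N}\sum_i\sigma_i\omega_i\big[\zeta(z+u_{r,i})+\zeta(z-u_{r,i})\big].$$
We have
$$|\mu(\omega)|\le1,\qquad\big|\mu(\omega)-\zeta(z)\,\sigma^T\omega/N\big|\le0.03.\tag{14}$$
For this direction and its reverse, $g\|\dot u\|=g\rho\sqrt N\le\rho/20$. The second term in (10) changes at a rate of at most $\rho/10$ in absolute value. Thus (13) gives, for every $\omega\ne0$,
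$$\lambda_r(\omega)>0\ \Longrightarrow\ \mu(\omega)\ge\theta_r(\omega,s)-0.15\ \text{ for some active }s,\tag{15}$$
$$\lambda_r(0)>0\ \Longrightarrow\ \mu(\omega)\le\theta_r(\omega,s)+0.15\ \text{ for some active }s.\tag{16}$$

Put $y_r=1-\lambda_r(0)$, and suppose that $\lambda_r(\omega)>0$ for some $\omega\ne0$. By (14) and (15), $\zeta(z)\sigma^T\omega/N\ge0.32$. Lemma 4.2(i) forces $\omega=\sigma$, and then $|z|\le0.83$. The price in (15) must be $1/2$, since $\mu\le1$. We have shown that
$$y_r>0\ \Longrightarrow\ \lambda_r(\sigma)=y_r,\quad|z|\le0.83,\quad I(\sigma)=J_r(s)\ \text{ for some active }s.\tag{17}$$
In this case $\sigma$ is the actual word in a nonblank cell. Hence $c=\alpha_{I(\sigma)}$ and $\beta(\sigma)=\beta_{I(\sigma)}$.

*Step 2: the derivative in $x_r$.* By Step 1, $u_r=\rho y_r\sigma$. Therefore
$$\frac{\partial H}{\partial x_r}=-\frac12\big[\zeta(z+\rho y_r)-\zeta(z-\rho y_r)\big]=2\rho y_rz.\tag{18}$$
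The second equality is trivial if $y_r=0$, and otherwise follows from $|z|\le0.83$.

Since $\Gamma$ is $g$-Lipschitz in $x_r$, (13) and (18) give $y_r|z|\le g/\rho\le1/400$. With (14), this yields
$$y_r\ge1/4\ \Longrightarrow\ |z|\le1/100\ \text{ and }\ \mu(\sigma)>0.9.\tag{19}$$

*Step 3: the active state is unique.* We proceed downward from level $D$. Let $r$ have level $j$, and suppose that all active states agree on the levels above $j$. They then have the same assigned node $J_r(s)$.

If $y_r<1/4$, Lemma 4.3(i) gives $s_r=0$ for every active state. If $y_r\ge1/4$, then (17) shows that $\theta_r(\sigma,s)=1/2$ for every active state. Now (16) and (19) force $\lambda_r(0)=0$, so $s_r=\sigma$ by Lemma 4.3(i).

Thus there is a single active state $s$. Each of its nonempty registers $r$ holds the actual word of $J_r(s)$ and satisfies $|x_r-10\alpha_{J_r(s)}|\le1$.

*Step 4: the root register is nonempty.* Suppose otherwise. Let $j$ be the smallest level such that the registers of $I_D(s),\dots,I_j(s)$ are all empty. Put $I=I_j(s)$ and $r=r(I)$, so that $J_r(s)=I$.

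If $j>0$, the definition of the path shows that all registers of level $j-1$ are nonempty. By Step 3, they hold the actual words of the children of $I$. Hence $t_r(s)=\alpha_I$ by (7). This equality also holds if $j=0$.

If $x_r=10\alpha_I$, the word $\sigma$ in this cell has $\mu(\sigma)\ge0.97$ and price $1/2$. Since $\lambda_r(0)>3/4$, this contradicts (16).

If $x_r\ne10\alpha_I$, move $x_r$ toward $10\alpha_I$ at unit speed. The active state is unique, so $\Gamma'=-g$. If $y_r=0$, then $H'=0$. If $y_r>0$, then (17) gives $z=x_r-10\alpha_I$, and (18) gives $H'\le0$. In both cases $(H+\Gamma)'\le-g<-\|\xi\|$, which contradicts (13).

The root register is therefore nonempty, and Step 3 gives the conclusion. □

### 4.3. The optimal complexity

Let $\mathcal N$ be the least number of SFO calls with which a randomized algorithm finds an $\epsilon$-stationary point, with probability at least $2/3$, on every instance satisfying Assumptions 1 and 2. The dimension is arbitrary. The algorithm knows $a_1,\dots,a_n$, $R$, $w_0$ and all parameters, and its computation is unrestricted.

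**Theorem 4.5.** *For every $p\ge1$, $\gamma\in(0,1)$ and $A\ge1$, there are constants $c=c(p,\gamma,A)>0$ and $C=C(p)$ with the following property. If $L\Delta>2\epsilon^2$ and the number $\tau$ in (2) satisfies $\tau\le n^A$, then*
$$c\,n(1+\tau)^{1-\gamma}\ \le\ \mathcal N\ \le\ C\,n\Big(\tau+\log\frac{L\Delta}{\epsilon^2}\Big).$$
*For $p=1$, the upper bound improves to $Cn(1+\tau)$. The lower bound holds with $d\le n$ and $C^\infty$ losses, even if a call returns all derivatives of the loss.*

*Proof.* The upper bounds follow from Theorems 3.3 and 3.5.

*Bounded $\tau$.* We first show that $\mathcal N\ge n/3$. Take $d=1$, $a_i=1$ and $w_0=0$, and let $R$ be the indicator function of $[-\Delta/(2\epsilon),\Delta/(2\epsilon)]$. Let one uniformly random loss be $\pm2\epsilon nt$, with a uniform sign, and let the others vanish.

An $\epsilon$-stationary point lies within $\epsilon/L<\Delta/(2\epsilon)$ of the optimal endpoint, so it determines the sign. With $Q$ calls, the sign is found with probability at most $1/2+Q/(2n)$. This proves the claim. From now on we may assume that $\tau$ exceeds any given constant depending on $p,\gamma,A$.

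*Parameters.* Put $h_*=\Delta/(\epsilon\tau)$. The inequalities $\tau\le\tau_q$ and $\tau\le\tau_q'$ say that
$$L_qh_*^q\ge\epsilon\max\{\sqrt n,\tau\},\qquad q=1,\dots,p.\tag{20}$$
Fix an integer $D\ge\max\{5/\gamma,2A\}$, and let
$$C_1=60\max_{1\le q\le p}2^{q+2}\|B^{(q+1)}\|_\infty,\qquad C_2=9600\,C_1D^2\,100^D.$$
Choose $m=\lfloor(\tau/C_2)^{1/(D+3)}\rfloor$ and
$$N=\Big\lfloor\frac n{2M}\Big\rfloor,\qquad g=\frac1{20\max\{\sqrt n,\tau\}},\qquad h=C_1Mh_*,\qquad V=\frac{3\epsilon h}g .$$

We have $M\le2mD$, $m\le\sqrt n$ and $W\le n^A$. For large $\tau$, both $m$ and $n$ are large. Then $N\ge n/(4M)$, Lemma 4.2 applies, and $2^{\lfloor N/50\rfloor}\ge W^4$. The choice of $m$ also gives
$$2400\,C_1M^2m(100m)^D\le\tau.\tag{21}$$
In particular $\rho_D\le20Mm(100m)^D/\tau\le1/100$, so (8) holds.

*The instance.* Let $P(w)=V(H+R_0)(w/h)$ and $w_0=0$. This has the form (1), with $d=M(N+1)\le n$ and $R(w)=VR_0(w/h)$. The data and losses are
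$$a_{r,i,\pm}=\tfrac12(e_{x_r}\pm e_{u_{r,i}}),\qquad\phi_{r,i,\pm}(t)=\mp\frac{nV}{2N}\,\psi_{r,i}(2t/h),$$
where $e$ denotes a coordinate vector. The remaining $n-2MN$ components are zero. By (20),
$$\|\phi_{r,i,\pm}^{(q+1)}\|_\infty\le\frac{C_1MV}{60\,h^{q+1}}=\frac{C_1M\epsilon\max\{\sqrt n,\tau\}}{h^q}\le L_q .$$
By Lemma 4.3(ii) and (21), the initial gap is at most
$$2V\rho_D=2400\,C_1M^2m(100m)^D\,\Delta/\tau\le\Delta.$$
Both assumptions hold, and only the losses are random.

*A stationary point reveals the root address.* Suppose that $\|\mathcal G(w)\|\le\epsilon$, and put $w^+=w-\mathcal G(w)/L$. The vector $\mathcal G(w)+\nabla F(w^+)-\nabla F(w)$ belongs to $\nabla F(w^+)+\partial R(w^+)$ and has norm at most $2\epsilon$. After rescaling, this bound becomes $2\epsilon h/V=2g/3$.

Lemma 4.4 therefore applies at $w^+/h$. Also $\|w-w^+\|\le\epsilon/L\le h$, by (20). Hence the coordinate $x_{(D,0)}$ of $w/h$ is within $2$ of $10\alpha_O$, and it determines $\alpha_O$.

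*Counting calls.* The translates of $B$ have disjoint supports. The answer to a call, including all derivatives, thus depends on at most one sign $\sigma_{r,c,i}$. The call determines which sign this is.

We simulate the oracle as follows. The first $\lfloor N/1000\rfloor$ distinct signs requested in a cell are drawn uniformly, without reading the cell. If a further sign is requested, we read the message and draw its word conditionally on the signs already given. By Lemma 4.2(ii), the simulation is exact.

An algorithm with $Q$ calls reads at most $1000Q/N$ cells in this simulation. If it succeeds, one further read finds the message of the root. Lemma 4.1 gives
$$\frac23\le\Big(\frac{1000Q}N+1\Big)\frac{1+\ln W}W .$$
For large $\tau$ it follows that
$$Q\ge\frac{NW}{3000(1+\ln W)}\ge c'\,n\,m^{D-2}\ge c''\,n\,\tau^{1-5/(D+3)},$$
where $c',c''>0$ depend only on $p$ and $D$. Since $5/(D+3)\le\gamma$, the theorem follows. □

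### 4.4. Comparisons of complexity

Table 1 compares the bounds. The accuracy in [17] refers to a squared norm and has been converted to our convention.

**Table 1.** SFO complexity for problem (1), omitting constants and the additive term $n$.

| Result | Smoothness | SFO calls |
|---|---|---|
| Prox-SVRG [15], VM-SVRG [17] | $L$ | $n^{2/3}L\Delta\epsilon^{-2}$ |
| ProxSARAH [14] | $L$ | $\sqrt nL\Delta\epsilon^{-2}$ |
| PS-GS, $q=1$ | $L$ | $n\sqrt{L\Delta}\,\epsilon^{-1}$ |
| PS-VR, $q=2$ | $L,L_2$ | $n^{3/4}\Delta\sqrt{L_2}\,\epsilon^{-3/2}$ |
| Better of PS-VR and PS-GS | $L_1,\dots,L_p$ | $n\tau+n\log(L\Delta/\epsilon^2)$ |
| Lower bound, $\tau\le n^A$ | $L_1,\dots,L_p$ | $n\tau^{1-\gamma}$ |

For $p=1$, the behavior changes at $\epsilon^2=L\Delta/n$. For larger $\epsilon$, ProxSARAH is optimal up to a factor $n^{o(1)}$, and no metric, sampling rule or preprocessing of the data improves its exponents. For smaller $\epsilon$, PS-GS is better than the lower bound for general finite sums [13] by a factor of order $\sqrt{L\Delta/(n\epsilon^2)}$.

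If the losses also have Lipschitz second derivatives, secant information does reduce the complexity. The diagonal secant model in PS-VR attains the optimal exponents whenever $\tau=\tau_2$.

## 5. Conclusion

We have found the optimal exponents in the SFO complexity of nonconvex composite minimization with linear predictors, for every order of smoothness. With Lipschitz gradients alone, knowing the data gives no polynomial gain until $\epsilon^2$ falls below $L\Delta/n$. Beyond that point it lowers the exponent of $1/\epsilon$ from two to one.

Three questions remain open. First, the hard regularizer is known and polyhedral, but our description of it has exponential size. We have not proved the same lower bound for $R=0$ or for the $\ell_1$ norm, although both upper bounds cover these cases. Second, the lower bound loses a factor $\tau^\gamma$ and assumes that $\tau$ is polynomially bounded in $n$. Third, our results count evaluations of black-box losses, and we do not know whether a polynomial-time method can attain the rate of PS-GS.
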